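# Depth-Optimal Online Learning for Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time memory stores a sequence by taking one gradient step per token, and the chunkwise schemes used to parallelize these steps lose accuracy as the chunks grow. This work determines how much sequential computation is necessary for an arbitrary sequence of $T$ smooth convex losses. Specifically, we treat segments of the sequence as agents, which exchange accelerated updates over a tree. A randomized protocol attains $1+o(1)$ times the minimax regret of sequential learning with $(1+o(1))T$ gradient evaluations, in any number of rounds that grows faster than $T^{1/4}$. The exponent $1/4$ is optimal. For deterministic protocols, we characterize the trade-off between regret, rounds, and evaluations up to absolute constants: with $O(T)$ evaluations, optimal-order regret takes $\Theta(\sqrt T)$ rounds.

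## 1. Introduction

An *associative memory* (AM) is written by fitting a parametric map to a stream of key–value pairs. Several sequence models do so by *online gradient descent* (OGD), and the quality of the resulting memory can be measured by its regret [1, 2].

During training and prompt processing, all $T$ tokens are available at once. OGD nevertheless takes $T$ sequential steps, since each gradient is evaluated at the outcome of the previous step. The usual remedy evaluates all gradients of a chunk at the memory that enters the chunk [2], which degrades the memory as chunks grow. Li et al. [3] identify this conflict as a central obstacle, and describe the parallelization of non-linear recurrences as a long-standing, largely unsolved problem.

Existing approaches include hierarchical memories [3], fixed-point iterations on the trajectory [4], and schemes designed for deep memories [5]. To our knowledge, the smallest number of sequential rounds compatible with optimal regret at linear cost has not been determined. For *i.i.d.* data, mini-batching preserves optimal regret [6], and $\Theta(T^{1/4})$ rounds are necessary and sufficient to output one predictor of optimal-order risk [7]. For arbitrary sequences, mini-batches or feedback delays of length $b$ inflate the regret by a factor $\sqrt b$ [8].

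We settle the question for smooth convex losses with a protocol that resembles the *distributed associative memory* (DAM) of Wang, Zecchin, and Simeone [1]. In a DAM, agents do not seek consensus. Each keeps its own memory, a row-stochastic matrix prescribes whose data matter to whom, and gradients are routed over trees. Our agents lie along the time axis of a single stream, where causality forbids consensus and makes the matrix lower triangular.

Our contributions, summarized in Table 1, are the following:

- We formulate parallel memorization as regret minimization with limited depth and work (Sec. 2).
- We introduce *parallel AM via tree-based accelerated sweeps* (PAM-TAS). Its randomized version asymptotically matches both the regret bound and the gradient count of OGD, including the leading constants, at any depth $D$ with $D/T^{1/4}\to\infty$ (Sec. 4).
- We prove that its deterministic version, together with mini-batching, is order-optimal for every depth and every work budget of at least $T$. At linear work, randomization therefore reduces the necessary depth from $T^{1/2}$ to $T^{1/4}$ (Sec. 5).

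**Table 1.** Orders of growth for arbitrary smooth convex losses with fixed problem constants. The third row reads each weak learner of [9] as one round. In the fourth row, $q\le\min\{D,T^{1/4}\}$.

| Method | Regret at depth $D$ | Depth for regret $O(\sqrt T)$ | Gradients at that depth |
|---|---|---|---|
| Mini-batch OGD | $T/D^{1/2}$ | $T$ | $T$ |
| Chunkwise OGD [2] | $\sqrt T+T/D^{2/3}$ | $T^{3/4}$ | $T$ |
| Online gradient boosting [9] | $\sqrt T+T/D$ | $T^{1/2}$ | $T^{3/2}$ |
| PAM-TAS, deterministic | $\sqrt T+T/(qD)$ | $T^{1/2}/q$ | $qT$ |
| PAM-TAS, randomized | $\sqrt T+T/D^2$ | $T^{1/4}$ | $(1+o(1))T$ |

## 2. Problem Setting

Let $X\in\mathcal X\subseteq\mathbb R^d$ collect the memory parameters, and let $f_t(X)$ be the retrieval loss on token $t$. We assume that

1. $\mathcal X$ is closed and convex, contains $0$, and lies in the Euclidean ball of radius $R$ around $0$;
2. each $f_t$ is convex and has a $\beta$-Lipschitz gradient on $\mathbb R^d$;
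3. $\|\nabla f_t(X)\|\le L$ on $\mathcal X$.

The positive constants $R,\beta,L$ are known, and we write $\kappa=\beta R/L$. With bounded data, the assumptions cover the losses in [1, Table 1]. They also cover Huber and cross-entropy losses on a linear read-out, for which OGD is a non-linear recurrence. The sequence $f_1,\dots,f_T$ is arbitrary, but is fixed before the computation starts.

A *protocol* proceeds in rounds. In each round, it uses the earlier answers to choose a finite batch of queries $(t,Y)$ with $Y\in\mathcal X$, and it receives $f_t(Y)$ and $\nabla f_t(Y)$ for each of them. It finally outputs $X_1,\dots,X_T\in\mathcal X$.

The protocol must be *causal*: for every value of its random seed, $X_t$ depends only on $f_1,\dots,f_{t-1}$. Its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T f_t(X_t)-\min_{U\in\mathcal X}\sum_{t=1}^T f_t(U).\tag{1}$$

The protocol has *depth* $D$ if it uses at most $D$ rounds. It has *work* $qT$ if it makes at most $qT$ queries on every sequence, in expectation if it is randomized. Throughout, $1\le D\le T$ and $q\ge1$ are integers, and $\bar q=\min\{q,D\}$.

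We denote by $\mathrm{Reg}^*_{\rm det}$ and $\mathrm{Reg}^*_{\rm rand}$ the minimax expected regret of deterministic and randomized protocols with depth $D$ and work $qT$, maximized over $d$ and $\mathcal X$.

## 3. Preliminaries

This section reviews two standard ways of reducing depth. Both rest on the following inequality [10, Theorem 2.13]. If $\Pi$ is the projection onto $\mathcal X$ and $X_{t+1}=\Pi[X_t-\eta g_t]$ for arbitrary vectors $g_t$, then every $U\in\mathcal X$ satisfies

$$\sum_t\langle g_t,X_t-U\rangle\le\frac{\|X_1-U\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.\tag{2}$$

In particular, sequential OGD has regret at most $LR\sqrt T$.

### 3.1. Mini-Batch OGD

Split the sequence into at most $D$ chunks of length $b=\lceil T/D\rceil$, and hold the memory fixed within each chunk. Applying (2) to the chunk sums with $\eta=R/(Lb\sqrt D)$ gives the following.

**Theorem 1.** *Mini-batch OGD has depth $D$, work $T$, and $\mathrm{Reg}(T)\le 2LRT/\sqrt D$.*

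### 3.2. Chunkwise OGD

The projected form of the rule in [2] updates the memory at every token, but with stale gradients:

$$X_1=0,\qquad X_{t+1}=\Pi[X_t-\eta\nabla f_t(X_{t'})],\tag{3}$$

where $t'$ is the first index of the chunk containing $t$.

**Theorem 2.** *For a suitable $\eta$, rule (3) satisfies*

$$\mathrm{Reg}(T)\le LR\sqrt T+(\beta L^2R^4b^2T)^{1/3}.$$

*Conversely, let $\mathcal X=[-1,1]$, $\beta=1$, $L=2$, and let $b$ be an even divisor of $T$. For every $\eta>0$, some sequence gives $\mathrm{Reg}(T)\ge(b^2T)^{1/3}/48$.*

*Proof.* See Appendix A. ∎

Chunkwise OGD thus needs depth of order $T^{3/4}$ for regret $O(\sqrt T)$. If work is ignored, one can reach depth $O(T^{1/4}\log T)$ by computing the regularized leader of every prefix with an accelerated method. This takes order $T^2$ queries in each round.

## 4. Proposed Method

We now reduce the depth while keeping the work linear. From here on, $\eta=R/(L\sqrt T)$.

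### 4.1. Protocol

Agent $n\in\{1,\dots,N\}$ holds the $n$-th segment $\mathcal I_n$ of at most $s$ consecutive tokens, with loss $F_n=\sum_{t\in\mathcal I_n}f_t$. The agents jointly compute memories $M_n$, each of which depends only on the first $n$ segments. Agent $n$ then runs OGD on its own segment, starting from $M_{n-1}$.

**Sweeps.** The memories are computed by *sweeps* of $K$ layers. A sweep takes a starting vector $\Theta$, a step size $0<\nu\le\eta$, and an integer ramp length $1\le m\le K$. Set

$$a_k=\nu\min\{1,k/m\},\qquad \lambda=\frac{2\beta s\nu}{m},\qquad A_k=\sum_{j=1}^k(a_j+c_j),\tag{4}$$

with $A_0=0$. The weights $c_k\ge0$ and the anchors $\tilde M_n\in\mathcal X$ are specified below.

Initialize $\Theta_{n,0}=\Theta_{0,k}=\Theta$ and $Z_{n,0}=Z_{0,k}=M_{n,0}=\Pi[\Theta]$. In layer $k=1,\dots,K$, the agents compute

$$Y_{n,k}=\frac{A_{k-1}M_{n,k-1}+c_k\tilde M_n+a_kZ_{n,k-1}}{A_k},\tag{5}$$

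$$\Theta_{n,k}=\frac{\Theta_{n-1,k}+\lambda\Theta_{n,k-1}-a_kG_{n,k}}{1+\lambda},\qquad Z_{n,k}=\Pi[\Theta_{n,k}],\tag{6}$$

$$M_{n,k}=\frac{A_{k-1}M_{n,k-1}+c_k\tilde M_n+a_kZ_{n,k}}{A_k},\tag{7}$$

where $G_{n,k}$ estimates $\nabla F_n(Y_{n,k})$. The sweep returns $M_0=\Pi[\Theta]$, the memories $M_n=M_{n,K}$, and the vector

$$\Theta^+=\frac{\sum_{k=1}^K\Theta_{N,k}+\lambda\sum_{n=1}^N\Theta_{n,K}}{K+\lambda N}.\tag{8}$$

The query points (5) lie in $\mathcal X$ and do not involve the gradients of layer $k$. Each layer therefore takes one round.

**Routing.** Unrolling (6) over the agents gives

$$\Theta_{n,k}=w_{n,0}\Theta+\sum_{j=1}^n w_{n,j}\Big(\Theta_{j,k-1}-\frac{a_k}{\lambda}G_{j,k}\Big),\tag{9}$$

where $w_{n,0}=\rho^n$, $w_{n,j}=\lambda\rho^{n-j+1}$, and $\rho=1/(1+\lambda)$. These weights sum to one, and they play the role of the logical weight matrix of [1]. Unlike in [1], each agent evaluates its gradient at its own query point, so one gradient serves all later agents.

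To evaluate (9), place the agents on a balanced binary search tree. On the way up, the subtree covering agents $i,\dots,j$ sends its contribution to $\Theta_{j,k}$. On the way down, it receives $\Theta_{i-1,k}$. This prefix scan [11] sends one vector in each direction on each edge, and takes $O(N)$ vector operations in $O(\log N)$ parallel steps. The projections stay outside the scan.

**Gradient estimates.** Let $p\in(0,1]$, and let $\zeta_{t,k}$ be independent Bernoulli($p$) variables, drawn afresh for each sweep. We use three kinds of sweep.

- An *exact* sweep has $\nu=\eta$, $c_k=0$, and $G_{n,k}=\nabla F_n(Y_{n,k})$.
- A *sampled* sweep has $\nu=\eta\sqrt p$, $c_k=0$, and $G_{n,k}=p^{-1}\sum_{t\in\mathcal I_n}\zeta_{t,k}\nabla f_t(Y_{n,k})$.
- An *anchored* sweep takes the memories of the preceding sweep as the anchors $\tilde M_n$, and spends one extra round computing all $\nabla F_n(\tilde M_n)$. It has $\nu=\eta$, $c_k=2\beta a_k^2/p$, and

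$$G_{n,k}=\nabla F_n(\tilde M_n)+\frac1p\sum_{t\in\mathcal I_n}\zeta_{t,k}\big(\nabla f_t(Y_{n,k})-\nabla f_t(\tilde M_n)\big).\tag{10}$$

In the first two cases the anchors have no effect, and we set $\tilde M_n=\Pi[\Theta]$.

**Algorithm 1: PAM-TAS**

*Deterministic version, with $C$ chunks and $s=1$:*

1. Split the sequence into $C$ chunks of $N=\lceil T/C\rceil$ tokens, padding with zero losses. Set $\Theta=0$.
2. For each chunk in turn, run an exact sweep from $\Theta$, output $M_{n-1}$ for the $n$-th token of the chunk, and replace $\Theta$ by $\Theta^+$.

*Randomized version, with $s\le T$ and $N=\lceil T/s\rceil$:*

1. Run one sampled sweep, followed by $S\ge1$ anchored sweeps, all from $\Theta=0$.
2. In parallel over $n$, run OGD with step size $\eta$ on $\mathcal I_n$, starting from the final $M_{n-1}$, and output its iterates.

By induction, every variable of agent $n$ depends only on its own and earlier tokens, and on the seed. Both versions are hence causal.

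Several ingredients are borrowed. Steps (5) and (7) follow the accelerated scheme of Auslender and Teboulle [12], and mixing dual variables is as in distributed dual averaging [13]. The estimate (10) is that of SVRG [14], and the weights $c_k$ are Allen-Zhu's negative momentum [15]. Stacks of online learners appear in [9], acceleration of a whole trajectory under movement costs appears in [16], and parallel local memories appear in [3]. The new element is recursion (6). It lets one potential telescope both across agents, which controls the regret, and across layers, which gives acceleration.

### 4.2. Regret Analysis

We first bound the regret of the deterministic version.

**Theorem 3.** *With $K=m=\bar q$ and $C=\lfloor D/\bar q\rfloor$, deterministic PAM-TAS has depth $D$ and work $qT$, and*

$$\mathrm{Reg}(T)\le\frac32LR\sqrt T+\frac{8\beta R^2T}{\bar qD}.\tag{11}$$

*Proof.* See Appendix B. ∎

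With one gradient per token, this already improves the $T/D^{2/3}$ of chunkwise OGD to $T/D$. Sampling gives $T/D^2$ at essentially the same number of gradients.

**Theorem 4.** *Randomized PAM-TAS satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le LR\sqrt T\left[1+\frac m{2K}+\frac2{\sqrt p}\Big(\frac{2\kappa}{p\sqrt T}\Big)^S\right]+\frac{4\beta R^2T}{mK}.\tag{12}$$

*It uses at most $K+S(K+1)+s-1$ rounds. In expectation, it makes at most*

$$W=\big(S+1-1/s+(2S+1)pK\big)T$$

*queries and $O(W+SKN)$ vector operations, including projections.*

*Proof.* See Appendix B. ∎

A suitable choice of parameters makes the cost of parallelism vanish to first order.

**Corollary 1.** *Fix $\kappa$, and let $D/T^{1/4}\to\infty$. At depth $D$, randomized PAM-TAS attains*

$$\mathbb E\,\mathrm{Reg}(T)\le(1+o(1))\,LR\sqrt T$$

*with $(1+o(1))T$ expected queries. The same regret and depth are attainable with at most $(2+o(1))T$ expected queries and only $O(T)$ expected vector operations.*

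*Proof.* See Appendix D. ∎

## 5. Optimality

We now show that these guarantees cannot be improved. Define

$$\Lambda(x)=T\min\left\{\frac{LR}{2\sqrt{D+1}},\ \frac{\beta R^2}{12\,x\,(D+1)}\right\}.$$

**Theorem 5.** *Let $\mathcal X$ be the ball of radius $R$, and consider any protocol with depth $D$ and work $qT$.*

*(a) If it is deterministic and $d\ge(q+1)T+D+1$, some sequence gives $\mathrm{Reg}(T)\ge\Lambda(\bar q)$.*

*(b) If it is possibly randomized and $d$ is large enough in terms of $T,q,\kappa$, some sequence gives $\mathbb E\,\mathrm{Reg}(T)\ge\max\{LR\sqrt T,\Lambda(D)/2\}$.*

*Proof.* See Appendix C. ∎

Part (b) is known in substance. Its first term is classical, and its second is the argument of [7, Theorem 1], which builds on [17]. Part (a) modifies that construction. Each token receives its own hard function, whose offsets grow with the number of rounds in which *that token* is queried. A related gap between deterministic and randomized methods is known for offline finite sums [18].

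**Corollary 2.** *For all $T,D,q,L,R,\beta$, up to absolute constants,*

$$\mathrm{Reg}^*_{\rm det}\asymp LR\sqrt T+T\min\left\{\frac{LR}{\sqrt D},\ \frac{\beta R^2}{D\min\{q,D\}}\right\}.\tag{13}$$

*Moreover,*

$$\mathrm{Reg}^*_{\rm rand}\asymp LR\sqrt T+T\min\left\{\frac{LR}{\sqrt D},\ \frac{\beta R^2}{D^2}\right\}\tag{14}$$

*holds with absolute constants whenever $q\ge D$. If $\kappa\le T^{1/6-\epsilon}$ for some $\epsilon>0$, then (14) holds for every $q\ge3\lceil1/(6\epsilon)\rceil+2$, with constants depending only on $\epsilon$.*

*Proof.* See Appendix D. ∎

## 6. Conclusion

We have shown that a single stream can be memorized in parallel by treating its segments as agents on a tree. For smooth convex losses with fixed $\kappa$, optimal-order regret at linear work requires depth $\Theta(T^{1/4})$ with randomization and $\Theta(T^{1/2})$ without it.

The protocols match the regret guarantee of OGD, but do not reproduce its iterates. The lower bounds concern first-order access in high dimension, so they do not exclude faster methods for losses with known algebraic structure. Non-convex deep memories remain open, as does the least work needed for (14) when $\kappa$ grows as fast as $T^{1/6}$.

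## Appendix A. Proof of Theorem 2

Smoothness and convexity at $X_{t'}$ give

$$f_t(X_t)-f_t(U)\le\langle\nabla f_t(X_{t'}),X_t-U\rangle+\tfrac\beta2\|X_t-X_{t'}\|^2.$$

Since $\|X_t-X_{t'}\|\le\eta Lb$, inequality (2) yields

$$\mathrm{Reg}(T)\le\frac{R^2}{2\eta}+\frac{\eta L^2T}2+\frac{\beta\eta^2L^2b^2T}2.$$

The upper bound follows with $\eta=\min\{R/(L\sqrt T),\,(R^2/(\beta L^2b^2T))^{1/3}\}$.

For the converse, suppose first that $\eta\le(b^2T)^{-1/3}$, and take $f_t(X)=-X$. Then $X_t=\min\{1,\eta(t-1)\}$. At least $\min\{T,1/(2\eta)\}$ tokens each contribute regret at least $1/2$, so the total is at least $(b^2T)^{1/3}/4$.

Otherwise, put $h=b/2$ and $\sigma=\min\{1,1/(\eta h)\}$. Take $f_t(X)=X^2/2-\sigma X$ in the first half of each chunk, and $f_t(X)=X^2/2+\sigma X$ in the second half. In every chunk, the iterates climb from $0$ to $h\eta\sigma\le1$ in equal steps and return to $0$.

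Over one chunk, the linear terms sum to $h\eta\sigma^2\ge0$, and the quadratic terms sum to at least $\eta^2\sigma^2h^3/6$. Comparing with $U=0$ gives

$$\mathrm{Reg}(T)\ge\frac T{12}\min\{1,\eta h\}^2\ge\frac{(b^2T)^{1/3}}{48}.\qquad∎$$

## Appendix B. Proof of Theorems 3 and 4

Let $U$ be a minimizer in (1), which does not depend on the seed. For memories $M=(M_0,\dots,M_N)$, define

$$J(M)=\sum_{n=1}^N\Big(F_n(M_n)-F_n(U)+\frac{\|M_n-M_{n-1}\|^2}{2\eta}\Big).$$

Apply convexity and (2) to the local OGD run of agent $n$, with starting point $M_{n-1}$ and comparator $M_n$. This gives

$$\sum_{t\in\mathcal I_n}f_t(X_t)\le F_n(M_n)+\frac{\|M_n-M_{n-1}\|^2}{2\eta}+\frac\eta2\sum_{t\in\mathcal I_n}\|\nabla f_t(X_t)\|^2.$$

The deterministic version is the case $s=1$, and its padded losses have zero gradient. Summing over the agents, we obtain

$$\mathrm{Reg}(T)\le J(M)+\tfrac12LR\sqrt T,\tag{B-1}$$

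where $J(M)$ is summed over the chunks in the deterministic version. It remains to bound $J(M)$.

### B.1. Bounding the linearized loss

Define

$$\phi(\Theta,Z)=\langle\Theta,Z-U\rangle-\tfrac12\|Z\|^2+\tfrac12\|U\|^2,\qquad\Phi(\Theta)=\max_{Z\in\mathcal X}\phi(\Theta,Z).$$

The function $\Phi$ is convex, as a maximum of affine functions. Taking $Z=U$ shows that $\Phi\ge0$, and $\Phi(0)\le R^2/2$. The maximum is attained at $\Pi[\Theta]$, so strong concavity in $Z$ gives

$$\phi(\Theta,Z)\le\Phi(\Theta)-\tfrac12\|Z-\Pi[\Theta]\|^2\qquad\text{for all }Z\in\mathcal X.\tag{B-2}$$

Write $\Phi_{n,k}=\Phi(\Theta_{n,k})$. Since $\phi$ is affine in its first argument, (6) implies

$$(1+\lambda)\Phi_{n,k}=\phi(\Theta_{n-1,k},Z_{n,k})+\lambda\phi(\Theta_{n,k-1},Z_{n,k})-a_k\langle G_{n,k},Z_{n,k}-U\rangle.$$

Applying (B-2) to both $\phi$ terms yields

$$\begin{aligned}&a_k\langle G_{n,k},Z_{n,k}-U\rangle+\tfrac12\|Z_{n,k}-Z_{n-1,k}\|^2+\tfrac\lambda2\|Z_{n,k}-Z_{n,k-1}\|^2\\&\qquad\le(\Phi_{n-1,k}-\Phi_{n,k})+\lambda(\Phi_{n,k-1}-\Phi_{n,k}).\end{aligned}\tag{B-3}$$

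The first difference telescopes over $n$ and the second over $k$. By (8) and the convexity of $\Phi$, the right-hand sides sum to

$$(K+\lambda N)\Phi(\Theta)-\sum_k\Phi_{N,k}-\lambda\sum_n\Phi_{n,K}\le(K+\lambda N)\big(\Phi(\Theta)-\Phi(\Theta^+)\big).\tag{B-4}$$

### B.2. Bounding the cost of one sweep

Let $\ell_{n,k}\le F_n$ be the linearization of $F_n$ at $Y_{n,k}$. Define

$$\Delta_{n,k}=F_n(\tilde M_n)-\ell_{n,k}(\tilde M_n),\qquad\Xi_{n,k}=G_{n,k}-\nabla F_n(Y_{n,k}),\qquad c=\sum_kc_k.$$

*Acceleration.* For $k\le m$, we have $a_k^2/A_k\le2\nu k/(m(k+1))$. For $k>m$, we have $a_k^2/A_k\le2\nu/(m+1)$. Hence $s\beta a_k^2/A_k\le\lambda$ for all $k$.

The gradient of $F_n$ is $s\beta$-Lipschitz, and $M_{n,k}-Y_{n,k}=(a_k/A_k)(Z_{n,k}-Z_{n,k-1})$. Therefore

$$A_kF_n(M_{n,k})\le A_k\ell_{n,k}(M_{n,k})+\tfrac\lambda2\|Z_{n,k}-Z_{n,k-1}\|^2.$$

Expand the affine term by (7), and use $\ell_{n,k}\le F_n$ at $M_{n,k-1}$ and at $U$. This gives

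$$\begin{aligned}A_kF_n(M_{n,k})\le{}&A_{k-1}F_n(M_{n,k-1})+c_k\big(F_n(\tilde M_n)-\Delta_{n,k}\big)+a_kF_n(U)\\&+a_k\langle G_{n,k}-\Xi_{n,k},Z_{n,k}-U\rangle+\tfrac\lambda2\|Z_{n,k}-Z_{n,k-1}\|^2.\end{aligned}\tag{B-5}$$

*Movement.* By (7), $A_KM_n=c\tilde M_n+\sum_ka_kZ_{n,k}$. This also holds for $n=0$, since $\tilde M_0=\Pi[\Theta]$ in every sweep of Algorithm 1. Jensen's inequality and $a_k\le\eta$ give

$$\frac{A_K}{2\eta}\|M_n-M_{n-1}\|^2\le\frac c{2\eta}\|\tilde M_n-\tilde M_{n-1}\|^2+\frac12\sum_k\|Z_{n,k}-Z_{n-1,k}\|^2.\tag{B-6}$$

*Noise.* Condition on the samples of all earlier sweeps, of all earlier layers, and of the agents $j<n$ in layer $k$. Then $\Xi_{n,k}$ has mean zero, and the point

$$\bar Z=\Pi\big[\Theta_{n,k}+a_k\Xi_{n,k}/(1+\lambda)\big]$$

is determined. Since $\Pi$ is non-expansive, $\|Z_{n,k}-\bar Z\|\le a_k\|\Xi_{n,k}\|$. Thus

$$-a_k\mathbb E\langle\Xi_{n,k},Z_{n,k}-U\rangle=-a_k\mathbb E\langle\Xi_{n,k},Z_{n,k}-\bar Z\rangle\le a_k^2\,\mathbb E\|\Xi_{n,k}\|^2.\tag{B-7}$$

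Sum (B-5) over $n$ and $k$, subtract $A_K\sum_nF_n(U)$, and add (B-6) for all $n$. Using (B-3), (B-4), and (B-7), we arrive at

$$\begin{aligned}A_K\,\mathbb EJ(M)\le{}&c\,\mathbb EJ(\tilde M)+(K+\lambda N)\big(\Phi(\Theta)-\mathbb E\Phi(\Theta^+)\big)\\&+\sum_{n,k}\mathbb E\big[a_k^2\|\Xi_{n,k}\|^2-c_k\Delta_{n,k}\big].\end{aligned}\tag{B-8}$$

Finally, $\sum_ka_k=\nu H$, where $H=K-(m-1)/2\ge K/2$. Consequently $K/H\le1+m/K\le2$ and $\sum_ka_k^2\le\nu^2H$. We will use the quantity

$$\Gamma(\nu)=\frac{(K+\lambda N)R^2}{2\nu H}=\frac KH\cdot\frac{R^2}{2\nu}+\frac{\beta R^2sN}{mH},$$

which satisfies

$$\Gamma(\eta)\le\Big(\frac12+\frac m{2K}\Big)LR\sqrt T+\frac{2\beta R^2sN}{mK},\qquad\Gamma(\nu)\le\Gamma(\eta)+\frac{R^2}\nu.\tag{B-9}$$

### B.3. Regret bound for the deterministic version

In an exact sweep, $c=0$, $\Xi_{n,k}=0$, and $A_K=\eta H$. Each chunk starts from the vector $\Theta^+$ of the previous chunk, so (B-8) telescopes over the chunks. The sum of their costs $J(M)$ is therefore at most $\Gamma(\eta)$.

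We have $D/(2\bar q)\le C\le T$, and hence $N\le2T/C\le4\bar qT/D$. Substituting $K=m=\bar q$ and $s=1$ in (B-9), and using (B-1), proves (11). The depth is $CK\le D$, and the number of queries is at most $KT\le qT$. ∎

### B.4. Regret bound for the randomized version

In the sampled sweep, the independence of the $\zeta_{t,k}$ gives $\mathbb E\|\Xi_{n,k}\|^2\le|\mathcal I_n|L^2/p$. With $\nu=\eta\sqrt p$, inequalities (B-8) and (B-9) yield

$$\mathbb EJ(M)\le\Gamma(\nu)+\frac{\nu L^2T}p\le\Gamma(\eta)+2LR\sqrt{T/p}.\tag{B-10}$$

For the anchored sweeps, recall that a convex function $f$ with $\beta$-Lipschitz gradient on $\mathbb R^d$ satisfies [19, Theorem 2.1.5]

$$\|\nabla f(X)-\nabla f(Y)\|^2\le2\beta\big(f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\big).$$

By (10) and independence,

$$\mathbb E\|\Xi_{n,k}\|^2\le\frac1p\sum_{t\in\mathcal I_n}\mathbb E\|\nabla f_t(Y_{n,k})-\nabla f_t(\tilde M_n)\|^2\le\frac{2\beta}p\,\mathbb E\Delta_{n,k}.$$

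The last sum in (B-8) is thus non-positive, so

$$(\eta H+c)\,\mathbb EJ(M)\le c\,\mathbb EJ(\tilde M)+\eta H\,\Gamma(\eta).$$

Moreover, $c/(\eta H)\le2\beta\eta/p=2\kappa/(p\sqrt T)$. For every $\varepsilon\ge0$, it follows that

$$\mathbb EJ(\tilde M)\le\Gamma(\eta)+\varepsilon\quad\Longrightarrow\quad\mathbb EJ(M)\le\Gamma(\eta)+\frac{2\kappa}{p\sqrt T}\,\varepsilon.$$

Apply this implication $S$ times, starting from (B-10). Together with (B-1), (B-9), and $sN\le2T$, this proves (12).

It remains to count the cost.

- The sampled sweep takes $K$ rounds and $pKT$ expected queries.
- Each anchored sweep takes $K+1$ rounds and at most $T+2pKT$ expected queries.
- The local runs take $s-1$ rounds and $T-N\le(1-1/s)T$ queries, since the last gradient of a segment is not needed.

Each query, and each pair $(n,k)$ of each sweep, accounts for $O(1)$ vector operations. ∎

## Appendix C. Proof of Theorem 5

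### C.1. The hard functions

Fix $0<\ell\le L$ and put $\delta=2\ell/\beta$. For orthonormal vectors $V_1,\dots,V_I$ and $j\le I$, define

$$h_j(X)=\ell\max_{i\le j}\{\langle V_i,X\rangle-(i-1)\delta\},\qquad e_j(X)=\min_{P\in\mathbb R^d}\Big\{h_j(P)+\frac\beta2\|P-X\|^2\Big\}.$$

The Moreau envelope $e_j$ is convex, has a $\beta$-Lipschitz gradient, and satisfies $e_j\le h_j$. If $P$ attains the minimum, then $\nabla e_j(X)=\beta(X-P)$ is a subgradient of $h_j$ at $P$. It therefore lies in $\ell\cdot\mathrm{conv}\{V_1,\dots,V_j\}$, and $e_j$ is an admissible loss. We need two further properties.

**(P1)** *If $|\langle V_i,X\rangle|\le\delta/4$ for all $i\ge j$, then $e_j$ and $e_I$ have the same value and gradient at $X$.*

Indeed, the minimizer $P$ for $e_j(X)$ satisfies $\langle V_j,P\rangle\ge-\delta/4-\ell/\beta=-3\delta/4$. For $i>j$, it satisfies $\langle V_i,P\rangle=\langle V_i,X\rangle\le\delta/4$. No piece $i>j$ thus exceeds piece $j$ at $P$, so $h_I(P)=h_j(P)$. Since $h_I\ge h_j$ everywhere, $P$ is also the minimizer for $e_I(X)$.

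**(P2)** *If $|\langle V_I,X\rangle|\le\delta/4$, then $e_I(X)\ge-(2I-1)\ell^2/\beta$.*

This follows by bounding $h_I$ from below by its last piece, whose envelope is $\ell(\langle V_I,X\rangle-(I-1)\delta)-\ell^2/(2\beta)$.

### C.2. Deterministic protocols

We may assume that the protocol never exceeds $qT$ queries, whatever answers it receives. Cutting it off at this budget changes nothing on admissible sequences.

After it submits the batch of round $r$, choose a unit vector $V_r$ orthogonal to $V_1,\dots,V_{r-1}$ and to all query points so far. Suppose that token $t$ has now been queried in rounds $r_1<\dots<r_j=r$. Answer its current queries with the function $e_j$ built from $V_{r_1},\dots,V_{r_j}$.

At the end, choose a unit vector $V_{D+1}$ orthogonal to all earlier directions, all query points, and all outputs. The assumed dimension permits these choices.

Let $n_t$ be the number of rounds in which token $t$ was queried. Define $f_t$ as the function $e_{n_t+1}$ built from the directions of those rounds, followed by $V_{D+1}$. By (P1), all answers agree with $f_1,\dots,f_T$. On this fixed sequence, the protocol therefore produces exactly the run just described.

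Take

$$U=-\frac R{\sqrt{D+1}}\sum_{r=1}^{D+1}V_r\in\mathcal X.$$

Then $f_t(U)\le-\ell R/\sqrt{D+1}$, while (P2) gives $f_t(X_t)\ge-(2n_t+1)\ell^2/\beta$. Since $\sum_tn_t\le\bar qT$,

$$\mathrm{Reg}(T)\ge T\Big(\frac{\ell R}{\sqrt{D+1}}-\frac{3\bar q\ell^2}\beta\Big).\tag{C-1}$$

For $\ell=\min\{L,\beta R/(6\bar q\sqrt{D+1})\}$, the right-hand side is at least $T\ell R/(2\sqrt{D+1})=\Lambda(\bar q)$.

### C.3. Randomized protocols

First, let $f_t(X)=L\xi_tX^{(t)}$, where $X^{(t)}$ is the $t$-th coordinate and the $\xi_t$ are independent uniform signs. By causality, the expected loss of the protocol is zero. The best comparator has loss $-LR\sqrt T$, which proves the first bound.

Next, choose $\ell$ as above with $\bar q$ replaced by $D$. Draw an orthonormal family $V_1,\dots,V_{D+1}$ uniformly at random, and let every $f_t$ equal $e_{D+1}$. The regret is then always non-negative.

Consider an auxiliary run with the same seed, in which round $r$ is answered with $e_r$. This run is stopped before any batch that would take it beyond $4qT$ queries. Count its outputs as points of round $D+1$.

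The points of round $r$ depend only on the seed and on $V_1,\dots,V_{r-1}$. Given these, each $V_i$ with $i\ge r$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Each such point $X$ thus has $\mathbb E\langle V_i,X\rangle^2\le R^2/(d-D)$, conditionally.

By Markov's inequality and a union bound, the probability that some point of some round $r$ has $|\langle V_i,X\rangle|>\delta/4$ for some $i\ge r$ is at most

$$\frac{16(4q+1)T(D+1)R^2}{\delta^2(d-D)}.$$

This is at most $1/4$ for large $d$. Also by Markov's inequality, the true run exceeds $4qT$ queries with probability at most $1/4$.

Outside these two events, (P1) and induction over the rounds show that the two runs coincide. Property (P2) then gives (C-1) with $\bar q$ replaced by $D$. The expected regret is hence at least $\Lambda(D)/2$. In both constructions, some fixed sequence does at least as badly as the average. ∎

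## Appendix D. Proof of Corollaries 1 and 2

**Corollary 1.** In Theorem 4, take

$$S=1,\qquad p=T^{-2/7},\qquad m=\lceil T^{1/4}\rceil,\qquad K=\min\{\lfloor D/3\rfloor,\lceil T^{1/4}\ln T\rceil\}.$$

Then $m/K\to0$ and $T/(mK)=o(\sqrt T)$. The third term in the bracket of (12) equals $4\kappa T^{-1/14}$. This proves the regret bound.

For $s\le K$, the depth is at most $2K+s\le D$. Since $pK\to0$, the choice $s=1$ gives $W=(1+o(1))T$. The choice $s=K$ gives $W\le(2+o(1))T$ and $KN\le2T$. ∎

**Corollary 2.** The lower bounds follow from Theorem 5, whose part (b) also applies to deterministic protocols. The better of Theorems 1 and 3 gives the upper bound in (13), and also that in (14) when $q\ge D$.

Now let $\kappa\le T^{1/6-\epsilon}$ and $S=\lceil1/(6\epsilon)\rceil$. By Theorem 1, it suffices to attain regret $O_\epsilon(LR\sqrt T+\beta R^2T/D^2)$. If $D\le2S$, Theorem 3 with $q=1$ does so.

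Otherwise, use Theorem 4 with

$$K=m=s=\min\{\lfloor D/(2S+1)\rfloor,\lceil T^{1/3}\rceil\},\qquad p=1/K.$$

The depth is at most $(2S+1)K\le D$, and $W\le(3S+2)T$. Since $K\le2T^{1/3}$,

$$\frac2{\sqrt p}\Big(\frac{2\kappa}{p\sqrt T}\Big)^S\le3T^{1/6}(4T^{-\epsilon})^S\le3\cdot4^S.$$

If $K=\lceil T^{1/3}\rceil$, the last term of (12) is at most $4\kappa LRT^{1/3}\le4LR\sqrt T$. If not, then $K\ge D/(4S+2)$, and this term is $O_\epsilon(\beta R^2T/D^2)$. ∎
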